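# A Short Proof of the Finite Sample Bound for Learning Linearized Models from Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearization of a noisy nonlinear system can be estimated from one-step experiments that start near the reference point. Xin, Chiu and Sundaram bounded the error of a regularized least squares estimator of this kind, using a self-normalized martingale inequality. We give a short, self-contained proof of their theorem. Its deterministic part is a single eigenvalue bound. Its probabilistic part rests on two Gaussian integrals and the inequality $2st\le s^2+t^2$, and uses no martingales, determinants or covering arguments. The proof covers the full parameter range of the original theorem and yields a smaller bound.

## I. Introduction

Controllers are often designed from a linear model of a plant that is in fact nonlinear. When that model is fitted to data, its error comes both from noise and from the neglected higher order terms. A finite sample guarantee has to account for both.

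For linear plants, such guarantees are available for repeated experiments [1] and for a single long experiment [2]; see [3] for a tutorial. A common tool is the self-normalized martingale inequality [4], which allows the regressors to depend on past noise. Spectral norm bounds are obtained by combining it with a covering of the unit sphere [3], [5].

For nonlinear plants, Xin, Chiu and Sundaram [6] proposed a deterministic schedule of one-step experiments and bounded the error of the resulting estimate of the linearization [6, Theorem 1]. Their proof bounds both extreme eigenvalues of the Gram matrix and introduces an auxiliary regularizer. It then imports a vector-valued version of [4] from [7, Lemma 5] and estimates a ratio of determinants. The follow-up paper [8] treats constrained initial conditions through the same sequence of estimates. We know of no other proof.

Since the regressors in [6] are deterministic, the noise contribution is a sub-Gaussian random matrix. Quoting a norm bound for such matrices would shorten the argument, but would leave the main work inside the citation. Bounds of this type are proved by nets and union bounds [9, Chapter 4], by entropy duality [10], or by averaging over spheres and estimating ratios of Bessel functions [11]. We prove the required bound directly.

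Two earlier works are closest to that part of our argument. The tail bound in Lemma 2 below is a case of a theorem of Liu, Power and Chen [11, Theorem 4], and only the proof differs. The first step of our proof is the classical device of linearizing a square with an auxiliary Gaussian vector, as used by Hsu, Kakade and Zhang [12]; see also [5, Corollary 4] for the resulting vector bound. The second step uses the same device again, in place of a covering, to pass from vectors to matrices. We have not seen this step elsewhere.

This paper contributes the following.

- We prove [6, Theorem 1] from first principles, with its stated constants and for every regularization parameter $\lambda\ge0$.
- The same proof halves the minimum number of experiments, removes a logarithmic factor from the noise term, and removes one of the two regularization terms. With minor changes it also gives [8, Theorem 1].

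Section II fixes notation, and Section III recalls the problem and algorithms of [6]. Section IV contains the proof. Section V compares the two bounds on an example, and Section VI concludes.

## II. Notation

The transpose of $M$ is $M'$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_1$ for the $l_1$ norm, and $\|\cdot\|_F$ for the Frobenius norm. The standard basis vectors are $e_1,e_2,\ldots$, and $I$ is an identity matrix. For symmetric matrices, $P\succeq Q$ means that $P-Q$ is positive semidefinite. A subscript on $\mathbb E$ names the variable being integrated, with all others held fixed. Logarithms are natural.

## III. Problem Formulation and System Identification Algorithm

The model, the algorithms and the error decomposition in this section are those of [6]. The system is
$$
x_{k+1}=f(z_k)+w_k=Ax_k+Bu_k+o+r_k+w_k, \tag{1}
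$$
with state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^p$, and $z_k=[x_k'\ \ u_k']'$. Throughout,
$$
d=n+p.
$$
Here $o=f(0)$, the matrix $[A\ \ B]$ is the Jacobian of $f$ at the origin, and $r_k$ is the Taylor remainder. The parameter to be estimated is $\Theta=[A\ \ B\ \ o]\in\mathbb R^{n\times(d+1)}$.

**Definition 1.** A random vector $w\in\mathbb R^n$ is *sub-Gaussian with parameter $\sigma^2$* if $\mathbb E\,e^{y'w}\le e^{\sigma^2\|y\|^2/2}$ for every $y\in\mathbb R^n$.

All noise vectors are independent of one another and sub-Gaussian with parameter $\sigma_w^2$. The coordinates within one noise vector may be dependent.

**Assumption 1.** There are constants $c>0$ and $\beta\ge0$ such that, whenever $\|z_k\|_1<c$, every entry of $r_k$ is at most $\beta\|z_k\|_1^2$ in absolute value.

By Taylor's theorem, this holds if $f$ is twice continuously differentiable. The data come from $N$ experiments, indexed by superscripts, with an amplitude $q>0$ chosen by the user.

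> **Algorithm 1 (data acquisition [6]).** Let $z_0^1,\ldots,z_0^N$ run cyclically through the $2d$ points
> $$qe_1,\ \ldots,\ qe_d,\ -qe_1,\ \ldots,\ -qe_d.$$
> In experiment $i$, start from $z_0^i$, run (1) for one step, and record $x_1^i$.

Let $X,W,R\in\mathbb R^{n\times N}$ have $i$-th columns $x_1^i$, $w_0^i$, $r_0^i$, respectively. Let $Z\in\mathbb R^{(d+1)\times N}$ have $i$-th column $[(z_0^i)'\ \ 1]'$. Then $X=\Theta Z+W+R$.

> **Algorithm 2 (regularized least squares [6]).** Given $\lambda\ge0$, form
> $$V=ZZ'+\lambda I,\qquad K=Z'V^{-1},$$
> and return $\hat\Theta=XK$.

The matrices $V$ and $K$ are deterministic, and Lemma 1 below shows that $V$ is invertible. Since $ZK=I-\lambda V^{-1}$, the error is
$$
\hat\Theta-\Theta=WK+RK-\lambda\Theta V^{-1}. \tag{2}
$$

## IV. Theoretical Analysis

All three terms of (2) are controlled by the single number
$$
\rho=\lambda+\frac{Nq^2}{2d}.
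$$
Section IV-A bounds $V^{-1}$, $K$ and $WK$. Section IV-B deduces the theorem.

### A. Intermediate results

We begin with persistent excitation. As in [6], we count only the complete cycles of Algorithm 1.

**Lemma 1.** *If $N\ge2d$ and $q\le\sqrt d$, then $V\succeq\rho I$ and $\|K\|\le\rho^{-1/2}$.*

*Proof.* Let $y\in\mathbb R^{d+1}$. Each complete cycle contributes
$$
\sum_{j=1}^d\Big[(y_{d+1}+qy_j)^2+(y_{d+1}-qy_j)^2\Big]
=2d\,y_{d+1}^2+2q^2\sum_{j=1}^dy_j^2\ \ge\ 2q^2\|y\|^2 \tag{3}
$$
to the sum of squares $\|Z'y\|^2$. There are $\lfloor N/(2d)\rfloor\ge N/(4d)$ complete cycles, so $V\succeq\rho I$. Since $ZZ'\preceq V$, we also have $K'K=V^{-1}ZZ'V^{-1}\preceq V^{-1}\preceq\rho^{-1}I$. ∎

For the noise term we need two integrals. If $g$ is a standard Gaussian vector in $\mathbb R^m$ and $y\in\mathbb R^m$, then
$$
\mathbb E\,e^{y'g}=e^{\|y\|^2/2},\qquad \mathbb E\,e^{\|g\|^2/4}=2^{m/2}. \tag{4}
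$$
The first follows by completing the square. The second follows from $(2\pi)^{-1/2}\int_{\mathbb R}e^{-t^2/4}\,dt=\sqrt2$.

**Lemma 2.** *Let $N\ge2d$, $q\le\sqrt d$ and $\delta\in(0,1)$, and put*
$$
L=\frac{n+d+1}{2}\log2+\log\frac1\delta.
$$
*Then $\|WK\|\le\sigma_w\sqrt{8L/\rho}$ with probability at least $1-\delta$.*

*Proof.* If $\sigma_w=0$, then $W=0$ almost surely. Otherwise set $M=\sqrt\rho\,WK/\sigma_w$. For a unit vector $v\in\mathbb R^{d+1}$, the vector $\alpha=\sqrt\rho\,Kv$ has norm at most $1$ by Lemma 1. Independence and Definition 1 therefore give, for every $y\in\mathbb R^n$,
$$
\mathbb E\,e^{y'Mv}=\prod_{i=1}^N\mathbb E\,e^{\alpha_i\,y'w_0^i/\sigma_w}\le e^{\|y\|^2/2}. \tag{5}
$$
Let $g\in\mathbb R^n$ and $\xi\in\mathbb R^{d+1}$ be standard Gaussian vectors independent of $M$. All integrands below are nonnegative, so expectations may be taken in any order.

*Step 1: a fixed direction.* For every unit vector $v$, (4) and (5) give
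$$
\mathbb E_M\,e^{\|Mv\|^2/4}
=\mathbb E_g\,\mathbb E_M\,e^{g'Mv/\sqrt2}
\le\mathbb E_g\,e^{\|g\|^2/4}=2^{n/2}. \tag{6}
$$

*Step 2: the spectral norm.* Fix $M$ and choose a unit vector $a$ with $\|M'a\|=\|M\|$. Write $\bar\xi=\xi/\|\xi\|$, which is defined almost surely. Then
$$
2a'M\xi\le2\|M\bar\xi\|\,\|\xi\|\le\|M\bar\xi\|^2+\|\xi\|^2,
$$
so (4) gives
$$
e^{\|M\|^2/8}=\mathbb E_\xi\,e^{a'M\xi/2}
\le\mathbb E_\xi\Big[e^{\|M\bar\xi\|^2/4}\,e^{\|\xi\|^2/4}\Big]. \tag{7}
$$
Neither end of (7) involves $a$. Take expectations over $M$, and apply (6) with $v=\bar\xi$ for each fixed $\xi$. This yields
$$
\mathbb E\,e^{\|M\|^2/8}\le2^{n/2}\,\mathbb E_\xi\,e^{\|\xi\|^2/4}=2^{(n+d+1)/2}=\delta e^{L}.
$$
By Markov's inequality, $\|M\|^2>8L$ has probability at most $\delta$. ∎

### B. Main Result

Inequality (9) below is the bound of [6, Theorem 1], where it is stated for $N\ge4d$.

**Theorem 1.** *Let Assumption 1 hold with constants $c$ and $\beta$. Run Algorithms 1 and 2 with $N\ge2d$, $0<q\le\sqrt d$, $q<c$ and $\lambda\ge0$. Let $\delta\in(0,1)$, let $L$ be as in Lemma 2, and put $\gamma=\lambda d/(Nq^2)$. Then, with probability at least $1-\delta$,*
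$$
\|\hat\Theta-\Theta\|\le
\underbrace{\frac{4\sigma_w\sqrt L}{\sqrt{Nq^2/d+2\lambda}}}_{\text{noise}}
+\underbrace{\sqrt{\frac{2nd}{1+2\gamma}}\;\beta q}_{\text{nonlinearity}}
+\underbrace{\frac{2d\lambda\|\Theta\|}{2\lambda d+Nq^2}}_{\text{regularization}}. \tag{8}
$$
*In particular, on the same event,*
$$
\begin{aligned}
\|\hat\Theta-\Theta\|\le{}&
\frac{5\sigma_w\sqrt{\log\frac{9^n}{\delta}+(d+1)\log\big(1+\frac{4d}{q^2}\big)}}{\sqrt{Nq^2/d+\lambda}}
+\sqrt{\frac{2nd}{1+\gamma}}\;\beta q\\[4pt]
&+\frac{2d\big(\lambda\|\Theta\|+\sqrt{\lambda Nn\beta^2q^4}\big)}{2\lambda d+Nq^2}.
\end{aligned} \tag{9}
$$

*Proof.* Every initial condition has $\|z_0^i\|_1=q<c$. Hence each of the $nN$ entries of $R$ is at most $\beta q^2$ in absolute value, and $\|R\|\le\|R\|_F\le\beta q^2\sqrt{nN}$. By (2) and Lemmas 1 and 2, with probability at least $1-\delta$,
$$
\|\hat\Theta-\Theta\|\le\sigma_w\sqrt{\frac{8L}{\rho}}+\beta q^2\sqrt{\frac{nN}{\rho}}+\frac{\lambda\|\Theta\|}{\rho}.
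$$
Substituting $2\rho=Nq^2/d+2\lambda=(1+2\gamma)Nq^2/d$ gives (8).

Since $q^2\le d$, we have $1+4d/q^2\ge5$, and so
$$
L\le\log\frac{9^n}{\delta}+(d+1)\log\Big(1+\frac{4d}{q^2}\Big).
$$
As $\lambda,\gamma\ge0$, each term of (8) is at most the corresponding term of (9). ∎

**Remark 1 (Discussion of Theorem 1).** The proof is now complete. The following comments relate it to earlier work.

**Steps that are no longer needed.** The upper eigenvalue bound, the auxiliary regularizer and the determinant estimate in [6] all serve to apply the martingale inequality, and they disappear with it. The second regularization term in (9) arises in [6] from applying the triangle inequality to $K'K=V^{-1}-\lambda V^{-2}$. Using $K'K\preceq V^{-1}$ avoids it. A net proof of Lemma 2 would need a packing estimate, an approximation lemma and a union bound, and (7) replaces all three.

**Choice of amplitude.** The quantity $L$ does not depend on $q$. With $\lambda=0$ and $q$ proportional to $N^{-1/4}$, the bound (8) is $\mathcal O(N^{-1/4})$, whereas (9) carries an extra factor $\sqrt{\log N}$. The rate $\mathcal O(N^{-1/4})$ was obtained in [8] for the model with $o=0$.

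**Shifted experiments.** In [8], $o=0$ and $\Theta=[A\ \ B]$, and the columns of $Z$ are the points $\bar z\pm qe_j$ with no constant entry appended. The center $\bar z$ satisfies $\|\bar z\|_1+q\le\sqrt b\,q$ for a constant $b$, and $\|\bar z\|_1+q<c$. The bound of [8, Theorem 1] is (9) with $\beta b$ in place of $\beta$, and with $d\log(5+4d\|\bar z\|^2/q^2)$ in place of $(d+1)\log(1+4d/q^2)$.

To recover it, take $y\in\mathbb R^d$ and replace $y_{d+1}$ by $\bar z'y$ in (3). This proves Lemma 1 for every $q>0$. Lemma 2 then holds with $d$ in place of $d+1$, and the entries of $R$ are bounded by $\beta bq^2$. The proof of Theorem 1 is otherwise unchanged.

## V. Numerical Example

We evaluate the two bounds for the pendulum example of [6], which has $n=2$, $p=1$, $\sigma_w=0.5$ and $\lambda=0$. With $\lambda=0$, the bounds differ only in their noise terms. The table gives these terms for $\delta=0.1$ and the three amplitudes used in [6]. The entries are rounded values of the formulas, not simulation results.

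| | $q=1.2$ | $q=0.9$ | $q=0.6$ |
|---|---|---|---|
| Noise term of (9) | $14.3/\sqrt N$ | $20.3/\sqrt N$ | $32.9/\sqrt N$ |
| Noise term of (8) | $6.0/\sqrt N$ | $8.1/\sqrt N$ | $12.1/\sqrt N$ |

## VI. Conclusion and Future Work

The error bound of Xin, Chiu and Sundaram follows, in a sharper form, from one sum of squares and two Gaussian averages. The factorization in (5) relies on the experiments being fixed in advance. A natural next question is whether an equally short argument exists when each initial condition is chosen from the outcomes of earlier experiments.
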